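# A short proof of the uniform rate for kernel density estimation under strong mixing with sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary, strongly mixing, $\mathbb R^d$-valued process is observed at the instants of an independent renewal process. Wu (1997) showed that the kernel estimator of its marginal density converges almost surely, uniformly on $\mathbb R^d$, at the rate $\psi_n=(\log n/(nb_n^d))^{1/2}$. The hypotheses include a Lipschitz density and kernel, a bound on the joint densities, bandwidths with $b_n=O(\psi_n)$ and $\psi_n\to0$, and a summability condition on the mixing coefficients. We give a short, self-contained proof that uses no coupling, no covariance series and no separate treatment of the tails. It needs only a weaker summability condition, and no tail condition other than a finite first moment of the kernel.

*AMS classifications:* Primary: 62G07; Secondary: 60G10, 60E15

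*Keywords:* Kernel estimator; Strong mixing; Renewal sampling; Maximal inequality

## 1. Introduction

Let $X=\{X(t),\,t\in\mathbb R\}$ be a strictly stationary process in $\mathbb R^d$ with marginal density $f$, observed at random instants $t_1<t_2<\cdots$. Given a kernel $K$ and bandwidths $b_n\to0$, we study the largest error over $\mathbb R^d$ of the estimator

$$f_n(x)=\frac1{nb_n^d}\sum_{i=1}^nK\Big(\frac{x-X(t_i)}{b_n}\Big).$$

The estimator goes back to Rosenblatt (1956) and Parzen (1962). Masry (1983) studied it under random sampling, and Wu (1997, Theorem 3.1) obtained its almost sure uniform rate in that setting. For mixing sequences in discrete time, see Liebscher (1996) and Hansen (2008). Dependence is measured as follows.

**Definition 1.1.** For $s\ge0$, let $\alpha(s)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X(t):t\le0)$ and $B\in\sigma(X(t):t\ge s)$. The process is *strongly mixing* if $\alpha(s)\to0$ as $s\to\infty$.

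Wu's proof has three main parts. The variance is bounded by summing covariances over short and long lags. Block sums are replaced by independent copies through the coupling theorem of Bradley (1983), which gives the rate on a growing ball. The complement of the ball is then treated by tail conditions on $f$ and $K$. The shortest route known to us is that of Hansen (2008). It has the same three parts, with the coupling contained in a quoted exponential inequality (Liebscher, 1996; see Rio, 2017, Chapter 6).

Our aim is to prove Wu's theorem without any of the three.

- *Variance.* The blocks are so short that the bound on the joint densities already controls their uncentered second moments.
- *Coupling.* We divide the exponential of each block average by its conditional expectation. Over alternate blocks these ratios have a product of mean one, whatever the dependence.
- *Tails.* We partition all of $\mathbb R^d$ into cubes and replace the kernel by its infimum on each cube. Since $\int K=1$, the resulting functions have a bounded sum, and this bound takes the place of the number of cubes.

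Beyond basic facts on conditional expectation, the only results used without proof are Markov's inequality and the Borel–Cantelli lemma.

Several ingredients are borrowed. Alternating blocks are Bernstein's device, and our block length and mesh are Wu's. The use of joint densities at short lags follows Masry (1983). Lemma 2.1 is known: it combines the covariance inequality for bounded variables (Ibragimov and Linnik, 1971, Theorem 17.2.1) with the transfer of mixing to renewal samples (Charlot and Rachdi, 2008), for which we follow the argument of Brandes et al. (2023). Exponential martingales are classical (cf. Freedman, 1975). Exponential bounds with a correction in terms of conditional expectations, which are the closest relatives of Lemma 2.2 that we know, appear in Dedecker et al. (2009) and Delyon (2009). Averaging over signs is also standard. Here it plays the role of a dimension-free covariance inequality such as that of Dehling and Philipp (1982). Our contribution is to combine these devices into a maximal inequality for infinite families with a bounded sum, and to reduce the theorem to it.

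Throughout, $C$ is a finite constant that may change from line to line. It does not depend on $n$, on points of $\mathbb R^d$, or on the indices of blocks and cubes.

## 2. Assumptions and preliminaries

Let $t_0=0$ and $t_i=\tau_1+\cdots+\tau_i$, where the $\tau_i$ are positive i.i.d. variables with distribution function $G$. The process $X$ is jointly measurable and independent of $\{\tau_i\}$. This is the usual renewal sampling model; Wu (1997) uses the independence tacitly, for example in his formula (A.4). Put

$$Z_i=X(t_i),\qquad \bar\alpha(p)=E\,\alpha(t_p),\qquad \psi_n=\Big(\frac{\log n}{nb_n^d}\Big)^{1/2},\qquad p_n=\lfloor1/\psi_n\rfloor .$$

Each $Z_i$ has density $f$.

**Assumption 1.** The density $f$ is Lipschitz.

**Assumption 2.** The kernel $K$ is a Lipschitz probability density with $\int\|x\|K(x)\,dx<\infty$.

**Assumption 3.** For $t>0$ the pair $(X(0),X(t))$ has a density $f(x,y;t)$, and $\int f(x,y;t+s)\,dG(t)\le C$ for all $x,y$ and all $s\ge0$.

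**Assumption 4.** $\psi_n\to0$ and $b_n=O(\psi_n)$.

**Assumption 5.** $\displaystyle\sum_{n\ge2}n\psi_n\,(\psi_nb_n^d)^{-d}\,\bar\alpha(p_n)<\infty$.

**Remark 2.1.** The hypotheses of Theorem 3.1 of Wu (1997) imply these five assumptions. Assumptions 1–4 are among those hypotheses, with $dG(t)=g(t)\,dt$. Wu's Assumption 8 gives $\sum_na_nE[\alpha(t_{p_n})^{2\theta}]<\infty$ for some $0<\theta<1/2$, where

$$a_n=n^{c+(d+\theta+1)/2}\,b_n^{-d(d+3+\theta)/2}\,(\log n)^{(1-d-\theta)/2}$$

and $c$ is a positive constant whose value does not matter here. By the definition of $\psi_n$,

$$a_n=\big\{n^c\,b_n^{-d}(\psi_nb_n^d)^{-\theta}\big\}\;n\psi_n(\psi_nb_n^d)^{-d}.$$

The factor in braces is eventually at least $1$, and $\alpha\le\alpha^{2\theta}$. Hence Assumption 5 holds. We do not use Wu's Assumptions 3 and 4 (integrability of the mixing coefficients and growth of the renewal factorial density), or his Assumptions 6 and 7 (tails of $f$ and $K$).

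Two lemmas are needed, and both are proved in Appendix A.

**Lemma 2.1.** *Let $m\ge0$, $p\ge1$, and let $W$ be a Borel function of $Z_{m+p},\dots,Z_n$ bounded in absolute value by $c$. Then*

$$E\,\big|E(W\mid Z_1,\dots,Z_m)-EW\big|\le4c\,\bar\alpha(p).$$

Divide $\{1,\dots,n\}$ into $q=\lceil n/p\rceil$ consecutive blocks $I_1,\dots,I_q$ of length $p$, the last possibly shorter. For Borel functions $h_1,h_2,\ldots:\mathbb R^d\to[0,1]$, define

$$V_{jk}=\frac1p\sum_{i\in I_j}h_k(Z_i),\qquad S=\sup_k\Big|\sum_{j=1}^q(V_{jk}-EV_{jk})\Big|.\tag{2.1}$$

**Lemma 2.2.** *Suppose that $\sum_kh_k(z)\le N$ for all $z$, and that $\sum_jEV_{jk}^2\le v$ for all $k$. Then, for $u\ge0$,*

$$P(S>v+2u+4)\le16\,qN\,\{e^{-u}+\bar\alpha(p)\}.$$

## 3. Uniform convergence of $f_n$

**Theorem 3.1.** *In the sampling model of Section 2, let Assumptions 1–5 hold, as they do under the hypotheses of Wu (1997, Theorem 3.1). Then*

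$$\sup_{x\in\mathbb R^d}|f_n(x)-f(x)|=O(\psi_n)\quad a.s.$$

**Proof.** Write $b,\psi,p$ for $b_n,\psi_n,p_n$, and put $\varepsilon=\psi b^d$, so that $n\psi\varepsilon=\log n$. For large $n$ we have $b\le1$ and $\psi\le1$, and therefore

$$1/(2\psi)\le p\le1/\psi\le n,\qquad q\le4n\psi,\qquad\varepsilon\ge1/n.$$

A Lipschitz probability density is bounded, so $f\le C$ and $\bar K=\sup K<\infty$. The bias satisfies

$$|Ef_n(x)-f(x)|\le\int K(y)\,|f(x-by)-f(x)|\,dy\le Cb\le C\psi.\tag{3.1}$$

Partition $\mathbb R^d$ into cubes $Q_1,Q_2,\dots$ of side $\varepsilon b$, and in (2.1) take the continuous functions

$$h_k(z)=\bar K^{-1}\inf_{x\in Q_k}K\big((x-z)/b\big).$$

For $x\in Q_k$, the Lipschitz condition gives $|K((x-z)/b)-\bar Kh_k(z)|\le C\varepsilon$ for all $z$. Hence

$$\sup_x|f_n(x)-Ef_n(x)|\le\frac{C\varepsilon}{b^d}+\frac{\bar Kp}{nb^d}\,S\le C\psi\Big(1+\frac S{\log n}\Big).\tag{3.2}$$

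It remains to show that $S=O(\log n)$ a.s., and for this we check the two conditions of Lemma 2.2.

First, a lower Riemann sum does not exceed the integral, so

$$\sum_kh_k(z)\le\frac1{\bar K(\varepsilon b)^d}\int K\big((x-z)/b\big)\,dx=\frac1{\bar K\varepsilon^{d}}=:N.$$

Second, for $i<l$ the pair $(Z_i,Z_l)$ has a density bounded by $C$. To see this, condition on $s=t_l-t_{i+1}$ and integrate over $\tau_{i+1}$ using Assumption 3. Since $\int h_k^2\le\int h_k\le b^d/\bar K$, it follows that

$$Eh_k(Z_i)^2\le Cb^d,\qquad Eh_k(Z_i)h_k(Z_l)\le Cb^{2d}.$$

As $1/p\le2\psi$ and $b^d\le b\le C\psi$, we obtain

$$\sum_jEV_{jk}^2\le Cq\,(b^d/p+b^{2d})\le Cn\psi\varepsilon=C\log n.\tag{3.3}$$

Now apply Lemma 2.2 with $u=(d+3)\log n$. Since $qN\le Cn\psi\varepsilon^{-d}\le Cn^{d+1}$,

$$P(S>C\log n)\le Cn^{-2}+Cn\psi\varepsilon^{-d}\,\bar\alpha(p).$$

The right side is summable by Assumption 5. The Borel–Cantelli lemma gives $S=O(\log n)$ a.s., and (3.1) and (3.2) complete the proof. $\square$

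**Remark 3.1.** The short bound (3.3) uses $b_n=O(\psi_n)$. This is a hypothesis of Wu's theorem, where it serves only to control the bias. His intermediate Lemma 2.4 on $f_n-Ef_n$ also allows larger bandwidths, and we neither need nor reprove it in that range.

**Example 3.1.** Suppose that $\alpha(s)=O(s^{-\kappa})$ for some $\kappa>0$. Whatever $G$ is, we can choose $\delta>0$ with $\rho=e^\delta Ee^{-\tau_1}<1$. Markov's inequality gives $P(t_p\le\delta p)\le\rho^p$, so

$$\bar\alpha(p)\le\alpha(\delta p)+\rho^p=O(p^{-\kappa})$$

(cf. Brandes et al., 2023). If $\psi_n\to0$, the $n$th term in Assumption 5 is thus $O(nb_n^{-d^2}\psi_n^{\kappa+1-d})$.

For $b_n=n^{-\beta}$, Assumption 4 holds when $1/(d+2)\le\beta<1/d$. Assumption 5 then holds if

$$1+\beta d^2-\tfrac12(\kappa+1-d)(1-\beta d)<-1.$$

For $b_n=(n^{-1}\log n)^{1/(d+2)}$ we have $\psi_n=b_n$, and Assumption 5 holds if $\kappa+1-d-d^2>2(d+2)$.

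Solving these inequalities gives the following counterpart of Wu's Proposition 3.1, which concerns Poisson sampling.

**Proposition 3.1.** *In the sampling model of Section 2, let Assumptions 1–3 hold, and let $\alpha(s)=O(s^{-\kappa})$ with $\kappa>d^2+3d+3$. If $b_n=n^{-\beta}$ with*

$$\frac1{d+2}\le\beta<\frac{\kappa-d-3}{d(\kappa+d+1)},$$

*then $\sup_x|f_n(x)-f(x)|=O(\psi_n)$ a.s. If $b_n=(n^{-1}\log n)^{1/(d+2)}$, the same supremum is $O((n^{-1}\log n)^{1/(d+2)})$ a.s.*

## Appendix A

**Proof of Lemma 2.1.** Let $U$ be the sign of $E(W\mid Z_1,\dots,Z_m)-EW$. It is a Borel function of $Z_1,\dots,Z_m$, and the quantity to be bounded is $\operatorname{cov}(U,W)$.

Condition on $\mathscr T=\sigma(\tau_1,\tau_2,\dots)$. This fixes the sampling instants and leaves the law of $X$ unchanged. Writing $U+1$ and $W+c$ as integrals of indicators, we get from Definition 1.1 and stationarity

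$$|\operatorname{cov}(U,W\mid\mathscr T)|=\Big|\int_{-1}^1\!\int_{-c}^c\operatorname{cov}\big(1_{\{U>x\}},1_{\{W>y\}}\mid\mathscr T\big)\,dy\,dx\Big|\le4c\,\alpha(t_{m+p}-t_m).$$

Now $E(U\mid\mathscr T)$ depends only on $\tau_1,\dots,\tau_m$. By stationarity, $E(W\mid\mathscr T)$ depends only on the $\tau_i$ with $i>m+p$. The two are therefore independent, and

$$\operatorname{cov}(U,W)=E\operatorname{cov}(U,W\mid\mathscr T)\le4c\,\bar\alpha(p).\qquad\square$$

**Proof of Lemma 2.2.** By monotone convergence we may assume that there are finitely many $h_k$. Note that $0\le V_{jk}\le1$ and $\sum_kV_{jk}\le N$. We use the inequalities $e^y-1\le y+y^2$ and $|e^y-1|\le2|y|$ for $|y|\le1$, and $\log(1+y)\le y$ for $y>-1$.

Let $\mathscr G_j$ be generated by the observations in the first $j$ blocks, and let it be trivial for $j\le0$. Fix $\lambda\in\{-1,1\}$, and let $J$ consist of either the odd or the even integers in $\{1,\dots,q\}$. Put

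$$D_{jk}=E\big(e^{\lambda V_{jk}}-1\mid\mathscr G_{j-2}\big),\qquad M_k=\prod_{j\in J}\frac{e^{\lambda V_{jk}}}{1+D_{jk}},\qquad R=\sum_{j\in J}\max_k|D_{jk}-ED_{jk}|.$$

The factor of $M_k$ with index $j$ is $\mathscr G_j$-measurable and has conditional mean one given $\mathscr G_{j-2}$. Hence $EM_k=1$. Moreover,

$$\log(1+D_{jk})\le D_{jk}\le\lambda EV_{jk}+EV_{jk}^2+|D_{jk}-ED_{jk}|.$$

Summing over $j\in J$ gives, for every $k$,

$$\lambda\sum_{j\in J}(V_{jk}-EV_{jk})\le\sum_{j\in J}EV_{jk}^2+\log M_k+R.\tag{A.1}$$

We control the last two terms by their first moments.

*The term $M_k$.* We have $1-M_k\le-\log M_k\le\sum_{j\in J}(V_{jk}+|D_{jk}|)$ and $E|D_{jk}|\le2EV_{jk}$. Since $EM_k=1$,

$$\sum_kE(M_k-1)^+=\sum_kE(1-M_k)^+\le3\sum_{j\in J}\sum_kEV_{jk}\le3|J|N.\tag{A.2}$$

*The term $R$.* Let $\operatorname{Ave}$ denote the average over all choices of signs $\eta_k=\pm1$. For real numbers $c_k$ we have $c_l=\operatorname{Ave}\,(\eta_l\sum_k\eta_kc_k)$, and so

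$$\max_k|c_k|\le\operatorname{Ave}\Big|\sum_k\eta_kc_k\Big|.$$

Take $c_k=D_{jk}-ED_{jk}$. For each fixed choice of signs,

$$\sum_k\eta_kc_k=E(W\mid\mathscr G_{j-2})-EW,\qquad\text{where } W=\sum_k\eta_k(e^{\lambda V_{jk}}-1).$$

This difference vanishes for $j\le2$. For $j>2$, Lemma 2.1 applies with $m=(j-2)p$, because $W$ is a function of the $j$th block and $|W|\le2N$. Averaging over the signs and summing over $j\in J$, we get

$$ER\le8|J|N\,\bar\alpha(p).\tag{A.3}$$

By (A.2), (A.3) and Markov's inequality, we have $\max_kM_k\le1+e^u\le e^{u+1}$ and $R\le1$ outside an event of probability at most $|J|N\{3e^{-u}+8\bar\alpha(p)\}$. The right side of (A.1) is then at most $\sum_{j\in J}EV_{jk}^2+u+2$ for all $k$.

Apply this to both values of $\lambda$ and both choices of $J$, and add the odd and even sums. We conclude that $S\le v+2u+4$ outside an event of probability at most $2qN\{3e^{-u}+8\bar\alpha(p)\}$. $\square$

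## References

Bradley, R.C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Math. J.* **30**, 69–81.

Brandes, D.-P., I.V. Curato and R. Stelzer (2023). Inheritance of strong mixing and weak dependence under renewal sampling. *J. Appl. Probab.* **60**; arXiv:2007.00574.

Charlot, F. and M. Rachdi (2008). On the statistical properties of a stationary process sampled by a stationary point process. *Statist. Probab. Lett.* **78**, 456–462.

Dedecker, J., F. Merlevède, M. Peligrad and S. Utev (2009). Moderate deviations for stationary sequences of bounded random variables. *Ann. Inst. H. Poincaré Probab. Statist.* **45**, 453–476.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689–701.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **14**, 752–779.

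Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Hansen, B.E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24**, 726–748.

Ibragimov, I.A. and Yu.V. Linnik (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

Liebscher, E. (1996). Strong convergence of sums of α-mixing random variables with applications to density estimation. *Stochastic Process. Appl.* **65**, 69–80.

Masry, E. (1983). Probability density estimation from sampled data. *IEEE Trans. Inform. Theory* **IT-29**, 696–709.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–1076.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27**, 832–837.

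Wu, B. (1997). Kernel density estimation under weak dependence with sampled data. *J. Statist. Plann. Inference* **61**, 141–154.
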